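\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\FF}{\mathsf{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal input matrices for the block Sakurai--Sugiura Hankel method\\ and a sharp Hadamard--Vandermonde inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block Sakurai--Sugiura Hankel method computes $m=LM$ eigenvalues of a Hermitian pencil from block Hankel matrices generated by an input matrix $V$ with $L$ columns. This matrix is usually random. We ask which $V$ is best.
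We prove a sharp upper bound for the Hankel determinant in terms of the eigenvalues and the norms of the eigencomponents of $V$. Its extreme cases are Hadamard's inequality and Vandermonde's formula.
The bound is attained by assigning the eigenvectors, in increasing order of the eigenvalues, cyclically to the columns of $V$.
For simple eigenvalues and prescribed norms, the same choice minimizes the product of the $m$ condition numbers with respect to an error at any one quadrature point, and the minimum is explicit.
The proof writes the deficit in the determinant bound as a sum of two nonnegative integrals associated with a unitary matrix function on a half-plane.
\end{abstract}

\section{Introduction}
We consider the $m$ eigenvalues $\lambda_1\le\dots\le\lambda_m$ in the interval $(-1,1)$ of the problem
\begin{equation}\label{eq:gevp}
A\bs{x}_k=\lambda_kB\bs{x}_k,\qquad \bs{x}_j^\HH B\bs{x}_k=\delta_{jk},
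\end{equation}
where $A,B\in\mathbb{C}^{n\times n}$ are Hermitian, $B$ is positive semidefinite, $zB-A$ is regular, and $\pm1$ are not eigenvalues. Other intervals are reduced to this one by shifting and scaling.
Imakura, Morikuni, and Takayasu~\cite{IMT} verified these eigenvalues by the block Sakurai--Sugiura Hankel method~\cite{ISN}. They factor $m=LM$, take a random $V\in\mathbb{C}^{n\times L}$, and enclose a pencil $zH_M-H_M^<$ of block Hankel matrices of order exactly $m$. Verification requires $H_M$ to be nonsingular, and they observe that this fails if $V^\HH B\bs{x}_k=\bs{0}$ for some $k$.
This leaves a quantitative question. Given the norms of the vectors $V^\HH B\bs{x}_k$, how large can $\det H_M$ be, and which $V$ makes the eigenvalues least sensitive to errors?

Previous works treat either $L=1$ or random $V$.
Beckermann, Golub, and Labahn~\cite{BGL} analyzed the conditioning of scalar Hankel pencils, where there are no directions to choose.
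Imakura et al.~\cite{IMT2} reduced the truncation error by a Rayleigh--Ritz procedure, again with random $V$.
The matrix $H_M$ is the Gram matrix of a square block Krylov matrix. Chen et al.~\cite{Chen} bounded the smallest singular value of such matrices for Gaussian starting blocks.
Rider and Valk\'o~\cite{RV} and Kressner and Shao~\cite{KS} computed moments of their determinants.

The last two works are the closest to this study. The determinant expands over the partitions of the eigenvalues into $L$ classes of size $M$, and each coefficient is, up to sign, a product of $L$ Vandermonde determinants \cite[Lemma~7]{KS}. Kressner and Shao used the partition into residue classes modulo $L$ to show that the expansion is not zero. Its coefficient is
\begin{equation}\label{eq:D}
D=\prod_{\substack{j<k\\ j\equiv k\ (\mathrm{mod}\ L)}}(\lambda_k-\lambda_j).
\end{equation}
Repeated use of Skandera's inequalities for minors of totally nonnegative matrices \cite{Sk}, \cite[Section~6]{FP} shows that no coefficient is larger. This settles the case in which each eigenvector occurs in only one column of $V$. For general $V$, the expansion and the Cauchy--Schwarz inequality bound $\det H_M$ by the sum of all squared coefficients, times the product of the squared norms. That sum lies between $L!\,D^2$ and $m!\,(M!)^{-L}D^2$.

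In this study, we replace the sum by $D^2$, which is best possible for every spectrum and all $L$ and $M$. Let $w_k$ be the weight of the $k$th eigencomponent of $V$, defined in Section~\ref{sec:method}. We prove
\begin{equation}\label{eq:intro}
\det H_M\le D^2\,w_1w_2\cdots w_m
\end{equation}
and find all cases of equality when the right-hand side is positive (Theorem~\ref{th:det}). Equality holds for
\begin{equation}\label{eq:Vopt}
V=\bigl[\,\bs{x}_1+\bs{x}_{L+1}+\cdots,\ \ \bs{x}_2+\bs{x}_{L+2}+\cdots,\ \ \dots,\ \ \bs{x}_L+\bs{x}_{2L}+\cdots\bigr].
\end{equation}
For $M=1$, \eqref{eq:intro} is Hadamard's inequality, and for $L=1$ it is Vandermonde's formula. The analogous statement for nonreal eigenvalues is false.

For simple eigenvalues and prescribed weights, we deduce that the cyclic assignment minimizes the product of the $m$ condition numbers. This holds for an error at any one quadrature point or from any one outer eigenvalue (Theorem~\ref{th:cond}). For several errors of prescribed sizes, it minimizes the geometric mean of the first-order error bounds up to a factor that depends only on $\max_{k\le m}|\lambda_k|$ (Theorem~\ref{th:sum}).

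The proof uses the classical construction of a rational unitary function from a Lyapunov equation~\cite{BGR}. We deform this function in a way modeled on the energy flow on loop groups~\cite{PS}, and compare it with its eigenphases in the spirit of Hoffman and Wielandt~\cite{HW}. To our knowledge, the resulting identity (Lemma~\ref{lem:identity}) and the inequality \eqref{eq:intro} are new.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\FF$ is the Frobenius norm, and $\bs{e}_\ell$ is a standard basis vector. We write $\ell(k)$ for the element of $\{1,\dots,L\}$ congruent to $k$ modulo $L$. For a matrix or vector function $X(x,y)$, we put $|\nabla X|^2=\|X_x\|_\FF^2+\|X_y\|_\FF^2$.

Section~\ref{sec:method} recalls the method. Section~\ref{sec:det} proves \eqref{eq:intro}, and Section~\ref{sec:cond} treats the condition numbers. Sections~\ref{sec:impl} and~\ref{sec:ex} contain remarks on implementation and examples, and Section~\ref{sec:concl} concludes. The appendix applies the inequality to block tridiagonal matrices and matrix polynomials.

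\section{Block Hankel matrices of the Sakurai--Sugiura method}\label{sec:method}
Let $\lambda_{m+1},\dots,\lambda_r$ be the remaining finite eigenvalues of \eqref{eq:gevp}. The method samples the function
\[
F(z)=V^\HH B(zB-A)^{-1}BV=\sum_{k=1}^r\frac{V^\HH B\bs{x}_k\bs{x}_k^\HH BV}{z-\lambda_k}
\]
at $z_j=\ee^{(2j-1)\pi\ii/N}$, $j=1,\dots,N$, where we take $N\ge2M$ even. Put
\[
\alpha_k=\frac1{1+\lambda_k^N},\qquad \bs{c}_k=\alpha_k^{1/2}V^\HH B\bs{x}_k\in\mathbb{C}^L,\qquad w_k=\|\bs{c}_k\|^2 .
\]
The partial fraction expansion of $t^p/(1+t^N)$ shows that the trapezoidal rule gives\footnote{The factor $\alpha_k$ appears in \cite{IMT} with a minus sign. For these quadrature points the sign is plus. We only use $\alpha_k>0$, so the results also cover exact integration, where $\alpha_k=1$ for $k\le m$.}
\begin{equation}\label{eq:moments}
\frac1N\sum_{j=1}^Nz_j^{p+1}F(z_j)=\mathsf{M}_p+\sum_{k=m+1}^r\lambda_k^p\,\bs{c}_k\bs{c}_k^\HH,\qquad
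\mathsf{M}_p=\sum_{k=1}^m\lambda_k^p\,\bs{c}_k\bs{c}_k^\HH
\end{equation}
for $0\le p\le 2M-1$. The matrices enclosed in \cite{IMT} are
\[
H_M=[\mathsf{M}_{i+j}]_{i,j=0}^{M-1},\qquad H_M^<=[\mathsf{M}_{i+j+1}]_{i,j=0}^{M-1}.
\]
From now on, $k$ runs from $1$ to $m$. Let $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$, $C=[\bs{c}_1,\dots,\bs{c}_m]^\HH$, and
\[
K=K(C)=[C,\Lambda C,\dots,\Lambda^{M-1}C]\in\mathbb{C}^{m\times m}.
\]
Then $H_M=K^\HH K$ and $H_M^<=K^\HH\Lambda K$. Every $C\in\mathbb{C}^{m\times L}$ occurs, namely for $V=\sum_k\alpha_k^{-1/2}\bs{x}_k\bs{c}_k^\HH$.

We call $C$ and $V$ \emph{cyclic} if there is an orthonormal basis $\bs{q}_1,\dots,\bs{q}_L$ of $\mathbb{C}^L$ with the following property: for each eigenvalue $\mu$, the vectors $\bs{c}_k$ with $\lambda_k=\mu$ form an orthogonal basis of $\operatorname{span}\{\bs{q}_{\ell(k)}:\lambda_k=\mu\}$. For simple eigenvalues, this says that $\bs{c}_k$ is a nonzero multiple of $\bs{q}_{\ell(k)}$.

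The model case is the matrix $C^0$ with rows $\bs{e}_{\ell(k)}^\TT$. After permuting rows and columns, $K(C^0)$ is a direct sum of $L$ Vandermonde matrices. Hence $|\det K(C^0)|=D$.

\section{Sharp bound of the Hankel determinant}\label{sec:det}
\begin{theorem}\label{th:det}
Let $m=LM$, let $\lambda_1\le\dots\le\lambda_m$ be real, and let $C=[\bs{c}_1,\dots,\bs{c}_m]^\HH\in\mathbb{C}^{m\times L}$. Then
\begin{equation}\label{eq:main}
(\det H_M)^{1/2}=|\det K(C)|\le D\prod_{k=1}^m\|\bs{c}_k\|.
\end{equation}
If the right-hand side is positive, equality holds if and only if $C$ is cyclic.
\end{theorem}

We prepare five lemmas. Until the proof of the theorem, we assume that
\begin{equation}\label{eq:normal}
K\text{ is nonsingular, and the vectors }\bs{c}_k\text{ belonging to each eigenvalue are orthonormal.}
\end{equation}
Then no multiplicity exceeds $L$, so $D>0$ and $C^0$ also satisfies \eqref{eq:normal}. A superscript $0$ marks quantities formed from $C^0$. Implied constants may depend on $\Lambda$ and $C$.

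The first lemma connects the two sides of \eqref{eq:main}. For $y>0$, let
\begin{equation}\label{eq:G}
G(y)=\int_0^\infty\ee^{-2yt}\,\ee^{-\ii t\Lambda}CC^\HH\ee^{\ii t\Lambda}\,\dd t
=\left[\frac{\bs{c}_j^\HH\bs{c}_k}{2y+\ii(\lambda_j-\lambda_k)}\right]_{j,k=1}^m .
\end{equation}
This matrix is positive definite, because $\bs{v}^\HH\ee^{-\ii t\Lambda}C\equiv0$ implies $\bs{v}^\HH K=0$.

\begin{lemma}\label{lem:limits}
We have $2yG(y)=I+O(y)$ as $y\to0$. The function $h(y)=\log(\det G(y)/\det G^0(y))$ satisfies
\[
\lim_{y\to0}h(y)=0,\qquad \lim_{y\to\infty}h(y)=\log\frac{|\det K|^2}{D^2}.
\]
\end{lemma}
\begin{proof}
The statements for $y\to0$ follow from \eqref{eq:normal} and \eqref{eq:G}. For $y\ge1$, let $S=\diag(1,y,\dots,y^{M-1})\otimes I_L$, and let $\bs{v}(t)$ be the column vector with entries $(-\ii t)^p/p!$, $0\le p<M$. Taylor's formula gives
\[
SK^{-1}\ee^{-\ii t\Lambda/y}C=\bs{v}(t)\otimes I_L+O(t^M/y)
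\]
uniformly for $t\ge0$. Substituting $t/y$ for $t$ in \eqref{eq:G}, we obtain
\[
\lim_{y\to\infty}y\,SK^{-1}GK^{-\HH}S=\Bigl(\int_0^\infty\ee^{-2t}\bs{v}(t)\bs{v}(t)^\HH\,\dd t\Bigr)\otimes I_L .
\]
The limit is positive definite and independent of $C$. Taking determinants for $C$ and $C^0$ completes the proof.
\end{proof}

Next, we express the logarithmic derivative of $\det G$ as an energy. For $z=x+\ii y$ with $y>0$, define
\[
R=\bigl(yI+\ii(\Lambda-xI)\bigr)^{-1},\qquad \Theta=I_L-C^\HH G(y)^{-1}RC,\qquad
\theta_k=2\arg(\lambda_k-\bar z)\in(0,2\pi).
\]
The functions $\theta_k$ are harmonic, $\theta_1\ge\dots\ge\theta_m$, and
\begin{equation}\label{eq:lyap}
2yR=\diag(1-\ee^{\ii\theta_k}),\qquad R^{-1}G+GR^{-\HH}=CC^\HH .
\end{equation}

\begin{lemma}\label{lem:energy}
The matrix $\Theta$ is unitary, $\det\Theta=\ee^{\ii(\theta_1+\dots+\theta_m)}$, and
\begin{equation}\label{eq:energy}
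\int_{-\infty}^\infty|\nabla\Theta|^2\,\dd x=-4\pi\frac{\dd}{\dd y}\log\det G(y).
\end{equation}
\end{lemma}
\begin{proof}
From \eqref{eq:lyap}, we have
\begin{equation}\label{eq:RCCR}
RCC^\HH R^\HH=GR^\HH+RG .
\end{equation}
Hence $RC\Theta^\HH=-GR^\HH G^{-1}C$, and $\Theta\Theta^\HH=\Theta^\HH+C^\HH R^\HH G^{-1}C=I$. Moreover,
\[
\det\Theta=\det(I-G^{-1}RCC^\HH)=\det(-G^{-1}RGR^{-\HH})=\prod_k\frac{\lambda_k-\bar z}{\lambda_k-z}=\prod_k\ee^{\ii\theta_k}.
\]

Since $\Theta$ is unitary, $\Theta_y\Theta^\HH$ is skew-Hermitian and $\ii\Theta_x\Theta^\HH$ is Hermitian. Therefore $|\nabla\Theta|^2=\|\Theta_y-\ii\Theta_x\|_\FF^2$. Since $R_x=\ii R^2$ and $R_y=-R^2$, we have
\[
\Theta_y-\ii\Theta_x=C^\HH G^{-1}G'G^{-1}RC,\qquad G'=\dd G/\dd y .
\]
The principal value of $\int R\,\dd x$ is $\pi I$, so \eqref{eq:RCCR} gives $\int RCC^\HH R^\HH\,\dd x=2\pi G$. Using \eqref{eq:lyap} at any fixed $x$ and the cyclicity of the trace, we find
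\begin{align*}
\int_{-\infty}^\infty|\nabla\Theta|^2\,\dd x&=2\pi\tr\bigl(G^{-1}G'G^{-1}G'G^{-1}CC^\HH\bigr)\\
&=2\pi\tr\bigl(G^{-1}G'G^{-1}(R^{-1}G'+G'R^{-\HH})\bigr).
\end{align*}
Differentiating the second identity in \eqref{eq:lyap} with respect to $y$ gives $R^{-1}G'+G'R^{-\HH}=-2G$. The integral thus equals $-4\pi\tr(G^{-1}G')$.
\end{proof}

We now sort the eigenphases of $\Theta$. Let $U$ be a unitary matrix of order $L$ with $\det U=\ee^{\ii\sigma}$, $\sigma\in\mathbb{R}$. Arrange all real $t$ for which $\ee^{\ii t}$ is an eigenvalue of $U$, with multiplicity, in a nonincreasing sequence $(t_\ell)_{\ell\in\mathbb{Z}}$. Then $t_{\ell+L}=t_\ell-2\pi$. Shifting the index by one changes $t_1+\dots+t_L$ by $2\pi$, so exactly one indexing makes this sum equal to $\sigma$. For that indexing, put $\Phi(U,\sigma)=(t_1,\dots,t_L)$. It is the unique vector of eigenphases of $U$ with sum $\sigma$ and $t_1\ge\dots\ge t_L\ge t_1-2\pi$.

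\begin{lemma}\label{lem:phase}
For Hermitian $E$, we have $\|\Phi(\ee^{\ii E}U,\sigma+\tr E)-\Phi(U,\sigma)\|\le\|E\|_\FF$.
\end{lemma}
\begin{proof}
An analytic family of normal matrices of one real parameter has analytic eigenvalues and orthonormal eigenvectors (Rellich's theorem \cite[Chapter~II]{Kato}). Thus $\ee^{\ii\tau E}U$ has eigenvalues $\ee^{\ii a_\ell(\tau)}$ and orthonormal eigenvectors $\bs{v}_\ell(\tau)$, where the $a_\ell$ are real analytic and $a(0)=\Phi(U,\sigma)$. We have $a_\ell'=\bs{v}_\ell^\HH E\bs{v}_\ell$, so $\|a'\|\le\|E\|_\FF$ and $\sum_\ell a_\ell=\sigma+\tau\tr E$.

Any two of the functions $a_\ell+2\pi q$, $q\in\mathbb{Z}$, either coincide or meet finitely often in $[0,1]$. Their nonincreasing rearrangement $(t_\ell(\tau))$, indexed as at $\tau=0$, is therefore continuous and piecewise analytic. The sum $t_1+\dots+t_L$ is congruent to $\sigma+\tau\tr E$ modulo $2\pi$, and equals it by continuity. On each piece, $(t_1',\dots,t_L')$ is a permutation of $a'$. Integration over $[0,1]$ proves the lemma.
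\end{proof}

Define two vector functions on the upper half-plane by
\[
\phi=\Phi(\Theta,\theta_1+\dots+\theta_m),\qquad \psi=(\psi_1,\dots,\psi_L),\quad \psi_\ell=\sum_{\ell(k)=\ell}\theta_k .
\]
For $C^0$, the matrix $G^0$ decouples into the residue classes. Lemma~\ref{lem:energy} with $L=1$, applied to each class, gives $\Theta^0=\diag(\ee^{\ii\psi_\ell})$. For $\ell<\ell'$, the monotonicity of $\theta_k$ in $k$ yields
\begin{equation}\label{eq:sorted}
0\le\psi_\ell-\psi_{\ell'}=\sum_{q=0}^{M-1}(\theta_{\ell+qL}-\theta_{\ell'+qL})\le\theta_1-\theta_m<2\pi .
\end{equation}
Hence $\psi=\Phi(\Theta^0,\theta_1+\dots+\theta_m)$. This is the step that singles out the cyclic assignment.

\begin{lemma}\label{lem:boundary}
The function $\phi$ is locally Lipschitz, and $|\nabla\phi|\le|\nabla\Theta|$ almost everywhere. The difference $\phi-\psi$ is bounded, has components summing to zero, and is $O(y)$ as $y\to0$, uniformly in $x$.
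\end{lemma}
\begin{proof}
For nearby points $z$ and $z'$, write $\Theta(z')=\ee^{\ii E}\Theta(z)$ with a small Hermitian $E$. Then $\tr E$ and the increment of $\sum_k\theta_k$ are small and congruent modulo $2\pi$, so they are equal. Since $\|E\|_\FF=(1+o(1))\|\Theta(z')-\Theta(z)\|_\FF$, Lemma~\ref{lem:phase} proves the first assertion.

The components of $\phi$ and $\psi$ have the same mean and lie within $2\pi$ of it. It remains to treat $y\to0$. Let $\mu$ be an eigenvalue nearest to $x$, and let $\theta$ be the common value of $\theta_k$ for $\lambda_k=\mu$. For all other $k$, we have $1-\ee^{\ii\theta_k}=O(y)$. By \eqref{eq:lyap} and Lemma~\ref{lem:limits},
\begin{equation}\label{eq:local}
\Theta=I-C^\HH(2yG)^{-1}(2yR)C=I-(1-\ee^{\ii\theta})\sum_{\lambda_k=\mu}\bs{c}_k\bs{c}_k^\HH+O(y)
\end{equation}
uniformly in $x$, and likewise for $\Theta^0$. The indices $\ell(k)$ with $\lambda_k=\mu$ are distinct, so there is a unitary $Z$ with $Z\bs{e}_{\ell(k)}=\bs{c}_k$ for these $k$. Then $\Theta=\ee^{\ii E}Z\Theta^0Z^\HH$ with a Hermitian $E=O(y)$. Since $\det\Theta=\det\Theta^0$, we have $\tr E=0$ for small $y$. Lemma~\ref{lem:phase} gives $\phi-\psi=O(y)$.
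\end{proof}

Combining these lemmas, we obtain an exact formula for the deficit.

\begin{lemma}\label{lem:identity}
Under the assumption \eqref{eq:normal},
\begin{equation}\label{eq:identity}
4\pi\log\frac{D^2}{|\det K|^2}=\iint_{y>0}\bigl(|\nabla\Theta|^2-|\nabla\phi|^2\bigr)\,\dd x\,\dd y+\iint_{y>0}|\nabla(\phi-\psi)|^2\,\dd x\,\dd y,
\end{equation}
and both integrands are nonnegative almost everywhere.
\end{lemma}
\begin{proof}
Let $g=\phi-\psi$, and let $\Sigma$ be the strip $y_0<y<y_1$, where $0<y_0<y_1<\infty$. By Lemmas~\ref{lem:energy} and~\ref{lem:boundary}, the gradients of $\Theta$, $\phi$, and $\psi$ are square integrable on $\Sigma$. Since $|\nabla\Theta^0|=|\nabla\psi|$, formula \eqref{eq:energy} for $C$ and $C^0$ gives
\begin{align}
4\pi\bigl(h(y_0)-h(y_1)\bigr)&=\iint_\Sigma\bigl(|\nabla\Theta|^2-|\nabla\psi|^2\bigr)\notag\\
&=\iint_\Sigma\bigl(|\nabla\Theta|^2-|\nabla\phi|^2\bigr)+\iint_\Sigma|\nabla g|^2+2\sum_\ell\iint_\Sigma\nabla g_\ell\cdot\nabla\psi_\ell .\label{eq:strip}
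\end{align}
Because $\sum_\ell g_\ell=0$, we may replace $\psi_\ell$ in the last term by the harmonic function $\chi_\ell=\psi_\ell-L^{-1}\sum_k\theta_k$. Each class has $M=m/L$ members, so $\chi_\ell$ is a linear combination of differences $\theta_j-\theta_k$. From
\[
|\nabla(\theta_j-\theta_k)|=2\left|\frac1{z-\lambda_j}-\frac1{z-\lambda_k}\right|,
\]
we see that $|\nabla\chi_\ell|=O(|z|^{-2})$ as $|z|\to\infty$. We also see that $\int|\nabla\chi_\ell|\,\dd x$ is $O(1/y)$ as $y\to\infty$ and $O(\log(1/y))$ as $y\to0$.

Apply Green's formula on $[-X,X]\times[y_0,y_1]$ and let $X\to\infty$. The vertical sides contribute nothing in the limit, since $g$ is bounded. With Lemma~\ref{lem:boundary}, we obtain
\[
\iint_\Sigma\nabla g_\ell\cdot\nabla\chi_\ell=\left[\int_{-\infty}^\infty g_\ell\,\partial_y\chi_\ell\,\dd x\right]_{y=y_0}^{y=y_1}=O(1/y_1)+O\bigl(y_0\log(1/y_0)\bigr).
\]
Now let $y_0\to0$ and $y_1\to\infty$ in \eqref{eq:strip}. The other two integrands are nonnegative, so monotone convergence and Lemma~\ref{lem:limits} give \eqref{eq:identity}.
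\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
If $C$ is cyclic, then $C=TC^0Z^\HH$, where $Z=[\bs{q}_1,\dots,\bs{q}_L]$, $T$ commutes with $\Lambda$, and $TT^\HH=\diag(w_k)$. Thus $K(C)=TK(C^0)(I_M\otimes Z^\HH)$, and equality holds in \eqref{eq:main}.

For the remaining assertions, we may assume that $K$ is nonsingular. The vectors $\bs{c}_k$ belonging to each eigenvalue are then linearly independent. Orthonormalizing them, we write $C=T\hat C$, where $T$ commutes with $\Lambda$ and $\hat C$ satisfies \eqref{eq:normal}. We have $K(C)=TK(\hat C)$. By Hadamard's inequality, $|\det T|\le\prod_k\|\bs{c}_k\|$, with equality only if the vectors belonging to each eigenvalue are orthogonal. It therefore suffices to consider $C$ satisfying \eqref{eq:normal}. For such $C$, Lemma~\ref{lem:identity} gives $|\det K|\le D$.

Suppose that $|\det K|=D$. Then both integrals in \eqref{eq:identity} vanish. Hence $\phi-\psi$ is constant, and it is zero by Lemma~\ref{lem:boundary}. Consequently $|\nabla\Theta|=|\nabla\psi|$.

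Each term of the sum in \eqref{eq:sorted} is either identically zero or everywhere positive. So the eigenvalues of $\Theta$ have constant multiplicities, and $\Theta=\sum_a\ee^{\ii\psi_a}\Pi_a$, where $a$ indexes the distinct functions among the $\psi_\ell$ and the $\Pi_a$ are smooth orthogonal projectors. Let $\partial$ be either partial derivative. Differentiating $\Theta\Pi_b=\ee^{\ii\psi_b}\Pi_b$ gives
\[
\Pi_b(\partial\Theta)\Pi_b=(\partial\ee^{\ii\psi_b})\Pi_b,\qquad
\Pi_a(\partial\Theta)\Pi_b=(\ee^{\ii\psi_b}-\ee^{\ii\psi_a})\,\Pi_a\,\partial\Pi_b\quad(a\ne b).
\]
The diagonal blocks already contribute $|\nabla\psi|^2$ to $|\nabla\Theta|^2$. Thus $\Pi_a\partial\Pi_b=0$ for $a\ne b$, and also $\Pi_b\partial\Pi_b=-\sum_{a\ne b}\Pi_b\partial\Pi_a=0$. Therefore the projectors are constant, and $\Theta=Z\Theta^0Z^\HH$ for a constant unitary matrix $Z=[\bs{q}_1,\dots,\bs{q}_L]$.

Finally, put $x=\mu$ in \eqref{eq:local}, so that $\ee^{\ii\theta}=-1$, and let $y\to0$. We obtain $\sum_{\lambda_k=\mu}\bs{c}_k\bs{c}_k^\HH=\sum_{\lambda_k=\mu}\bs{q}_{\ell(k)}\bs{q}_{\ell(k)}^\HH$ for every eigenvalue $\mu$. Hence $C$ is cyclic.
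\end{proof}

\section{Condition numbers of the eigenvalues}\label{sec:cond}
In this section, $\lambda_1<\dots<\lambda_m$ are simple and $H_M$ is nonsingular. By \eqref{eq:moments}, the truncation error and the errors in the samples $F(z_j)$ are both sums of perturbations of the form
\begin{equation}\label{eq:pert}
\mathsf{M}_p\longmapsto\mathsf{M}_p+\zeta^pE,\qquad p=0,1,\dots,2M-1 .
\end{equation}
For an outer eigenvalue $\lambda_j$, we have $\zeta=\lambda_j$ and $E=\bs{c}_j\bs{c}_j^\HH$. For an error $\Delta F$ in $F(z_j)$, we have $\zeta=z_j$ and $E=z_j\Delta F/N$.

The vector $\bs{u}_k=K^{-1}\bs{e}_k$ is an eigenvector of $zH_M-H_M^<$ with $\bs{u}_k^\HH H_M\bs{u}_k=1$. Split it into blocks $\bs{u}_{k,0},\dots,\bs{u}_{k,M-1}\in\mathbb{C}^L$, and put $\bs{f}_k(z)=\sum_iz^i\bs{u}_{k,i}$. This is the unique vector polynomial of degree less than $M$ with
\begin{equation}\label{eq:lagrange}
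\bs{c}_j^\HH\bs{f}_k(\lambda_j)=\delta_{jk},\qquad j=1,\dots,m .
\end{equation}
The first-order change of $\lambda_k$ under \eqref{eq:pert} is
\[
\bs{u}_k^\HH(\Delta H_M^<-\lambda_k\Delta H_M)\bs{u}_k=(\zeta-\lambda_k)\,\bs{f}_k(\bar\zeta)^\HH E\bs{f}_k(\zeta).
\]
Maximizing its modulus over $\|E\|\le1$ gives the condition number
\[
\kappa_k(\zeta)=|\zeta-\lambda_k|\,\|\bs{f}_k(\zeta)\|\,\|\bs{f}_k(\bar\zeta)\| .
\]

Let $\omega_\ell(z)=\prod_{\ell(k)=\ell}(z-\lambda_k)$ and $\omega=\omega_1\cdots\omega_L$, and note that $\prod_k|\omega_{\ell(k)}'(\lambda_k)|=D^2$. For cyclic $V$, \eqref{eq:lagrange} reduces to scalar Lagrange interpolation in each class. With $\ell=\ell(k)$, we get
\begin{equation}\label{eq:cyc}
\bs{f}_k(z)=\frac{\omega_\ell(z)}{(z-\lambda_k)\,\omega_\ell'(\lambda_k)}\,\frac{\bs{c}_k}{w_k},\qquad
\kappa_k(\zeta)=\frac{|\omega_\ell(\zeta)|^2}{w_k\,|\zeta-\lambda_k|\,\omega_\ell'(\lambda_k)^2}.
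\end{equation}

To treat general $V$, we use the duality between left and right eigenvectors of a monic matrix polynomial~\cite{GLR} in the following form.

\begin{lemma}\label{lem:dual}
Let $\omega(\zeta)\ne0$ and $P=[\bs{f}_1(\zeta),\dots,\bs{f}_m(\zeta)]^\HH$. Then
\[
|\det K(P)|\,|\det K(C)|=|\omega(\zeta)|^{M-1}.
\]
\end{lemma}
\begin{proof}
Let $J=[\bs{u}_{1,M-1},\dots,\bs{u}_{m,M-1}]$ be the last block row of $K^{-1}$. Then $J\Lambda^pC=\delta_{p,M-1}I$ for $0\le p<M$. Hence $K(J^\HH)^\HH K(C)=[J\Lambda^{i+j}C]_{i,j=0}^{M-1}$ is block antitriangular with identity blocks on the antidiagonal, and
\begin{equation}\label{eq:one}
|\det K(J^\HH)|\,|\det K(C)|=1 .
\end{equation}
Since $K$ is nonsingular, there are $L\times L$ matrices $Y_i$ with $\Lambda^MC=\sum_{i<M}\Lambda^iCY_i$. The polynomial $Y(z)=z^MI-\sum_{i<M}z^iY_i$ satisfies $\bs{c}_j^\HH Y(\lambda_j)=0$ for every $j$. Its determinant is monic of degree $m$, so $\det Y=\omega$.

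The vector polynomial $(z-\lambda_k)\bs{f}_k(z)-Y(z)\bs{u}_{k,M-1}$ has degree less than $M$. Its value at each $\lambda_j$ is orthogonal to $\bs{c}_j$, so it is zero. It follows that $P=(\bar\zeta I-\Lambda)^{-1}J^\HH Y(\zeta)^\HH$ and
\[
K(P)=(\bar\zeta I-\Lambda)^{-1}K(J^\HH)\bigl(I_M\otimes Y(\zeta)^\HH\bigr).
\]
Taking determinants and using \eqref{eq:one} proves the lemma.
\end{proof}

\begin{theorem}\label{th:cond}
Let $m=LM$, let $\lambda_1,\dots,\lambda_m$ be simple, and let $H_M$ be nonsingular. For every $\zeta\in\mathbb{C}\setminus\{\lambda_1,\dots,\lambda_m\}$,
\begin{equation}\label{eq:cond}
\prod_{k=1}^m\kappa_k(\zeta)\ \ge\ \frac{|\omega(\zeta)|^{2M-1}}{D^2\det H_M}\ \ge\ \frac{|\omega(\zeta)|^{2M-1}}{D^4\,w_1\cdots w_m}.
\end{equation}
If $V$ is cyclic, the three quantities are equal for every such $\zeta$. Otherwise, the first exceeds the last for every such $\zeta$.
\end{theorem}
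\begin{proof}
Theorem~\ref{th:det} applied to $P$, together with Lemma~\ref{lem:dual}, gives
\[
\prod_k\|\bs{f}_k(\zeta)\|\ge\frac{|\det K(P)|}{D}=\frac{|\omega(\zeta)|^{M-1}}{D\,|\det K|}.
\]
The same bound holds at $\bar\zeta$. Multiplying the two bounds and $\prod_k|\zeta-\lambda_k|=|\omega(\zeta)|$ gives the first inequality. The second is Theorem~\ref{th:det} for $C$, and it is strict unless $V$ is cyclic. For cyclic $V$, the product of the expressions \eqref{eq:cyc} equals the last quantity in \eqref{eq:cond}.
\end{proof}

Now let perturbations \eqref{eq:pert} occur at finitely many points $\zeta_j$, with arbitrary matrices $E_j$ subject to $\|E_j\|\le\delta_j$. We regard the bounds $\delta_j$ as prescribed and independent of $V$. The largest first-order change of $\lambda_k$ is then $\varrho_k=\sum_j\delta_j\kappa_k(\zeta_j)$.

\begin{theorem}\label{th:sum}
Under the assumptions of Theorem~\ref{th:cond}, let $s=\max_k|\lambda_k|<1$ and $|\zeta_j|\ge1$ for all $j$. Put
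\[
\eta=\frac{1+s}{1-s},\qquad \varrho_*=\bigl(D^4w_1\cdots w_m\bigr)^{-1/m}\sum_j\delta_j|\omega(\zeta_j)|^{(2M-1)/m}.
\]
Then $(\varrho_1\cdots\varrho_m)^{1/m}\ge\varrho_*$. If $V$ is cyclic, then also $(\varrho_1\cdots\varrho_m)^{1/m}\le\eta^3\varrho_*$.
\end{theorem}
\begin{proof}
The geometric mean is superadditive, so the lower bound follows from Theorem~\ref{th:cond}.

For the upper bound, fix $|\zeta|\ge1$. We claim that the total variation of $t\mapsto\log|\zeta-t|$ on $[-s,s]$ is at most $\log\eta$. If $|\operatorname{Re}\zeta|\ge s$, the function is monotone, and its variation is at most $\log\frac{|\zeta|+s}{|\zeta|-s}\le\log\eta$. Otherwise, the variation is
\[
\log\frac{|\zeta^2-s^2|}{(\operatorname{Im}\zeta)^2}\le\log\frac{|\zeta|^2+s^2}{|\zeta|^2-s^2}\le\log\eta .
\]
For $\ell<\ell'$, the intervals $[\lambda_{\ell+qL},\lambda_{\ell'+qL}]$, $0\le q<M$, are disjoint. Hence $\eta^{-1}\le|\omega_\ell(\zeta)/\omega_{\ell'}(\zeta)|\le\eta$, and therefore $|\omega_\ell(\zeta)|\le\eta|\omega(\zeta)|^{1/L}$. In the same way, $|\zeta-\lambda_k|\ge\eta^{-1}|\omega(\zeta)|^{1/m}$. By \eqref{eq:cyc},
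\[
\varrho_k\le\frac{\eta^3}{w_k\,\omega_{\ell(k)}'(\lambda_k)^2}\sum_j\delta_j|\omega(\zeta_j)|^{(2M-1)/m}.
\]
Taking the geometric mean over $k$ completes the proof.
\end{proof}

The factor $\eta^3$ does not depend on $L$, $M$, $N$, or the spacing of the eigenvalues. Section~\ref{sec:ex} shows that some dependence on $s$ is unavoidable.

\section{Implementation}\label{sec:impl}
We first remove the need to prescribe the weights. Bessel's inequality gives $\sum_kw_k/\alpha_k\le\tr(V^\HH BV)$. If $\tr(V^\HH BV)\le m$, the inequality of arithmetic and geometric means yields $\prod_kw_k\le\prod_k\alpha_k$, and the matrix \eqref{eq:Vopt} attains this value. Among all $V$ with $\tr(V^\HH BV)\le m$, the matrix \eqref{eq:Vopt} therefore maximizes $\det H_M$. For simple eigenvalues, it also minimizes $\prod_k\kappa_k(\zeta)$ for every $\zeta$ in Theorem~\ref{th:cond}.

Verification often follows an approximate computation. In that case, one can form \eqref{eq:Vopt} from the approximate eigenvectors by $m-L$ vector additions. The enclosures in \cite{IMT} do not use the randomness of $V$, so these approximations need not be verified.

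Imakura et al.\ point out that $m=LM$ forces $L=1$ or $M=1$ when $m$ is prime. For any $L$, one may instead take $M=\lceil m/L\rceil$ and use the leading principal submatrices of order $m$ of $H_M$ and $H_M^<$. They equal $K_m^\HH K_m$ and $K_m^\HH\Lambda K_m$, where $K_m$ consists of the first $m$ columns of $[C,\Lambda C,\Lambda^2C,\dots]$. The determinant bound remains valid.

\begin{corollary}
For all positive integers $m$ and $L$, we have $|\det K_m|\le D\prod_k\|\bs{c}_k\|$, with $D$ as in \eqref{eq:D}. Equality holds for $\bs{c}_k=w_k^{1/2}\bs{e}_{\ell(k)}$.
\end{corollary}
\begin{proof}
Let $d=LM-m<L$. For $m<k\le LM$, append the eigenvalue $\lambda_k=\tau>\max(\lambda_m,0)$ with $\bs{c}_k=\bs{e}_{\ell(k)}$. Apply Theorem~\ref{th:det} and divide both sides by $\tau^{d(M-1)}$. As $\tau\to\infty$, the last $d$ rows of the enlarged matrix $K$, divided by $\tau^{M-1}$, tend to $[O,I_d]$. So the left-hand side tends to $|\det K_m|$. Each appended eigenvalue lies in its own residue class together with $M-1$ original ones, so the right-hand side tends to $D\prod_{k\le m}\|\bs{c}_k\|$. In the stated case, $K_m$ splits into Vandermonde matrices with scaled rows, which gives equality.
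\end{proof}

\section{Examples}\label{sec:ex}
All values in this section come from explicit formulas.

\paragraph{Choice of the block size}
The largest target set in \cite{IMT} has $m=52$. As a model, take $\lambda_k=-1+(2k-1)/52$, $w_k=1$, and $\zeta=\ii$. Then
\[
D^{1/L}=(2/M)^{M(M-1)/2}\prod_{q=1}^{M-1}q! .
\]
Theorem~\ref{th:cond} gives the following minima over all $V$ with these weights.
\[
\begin{array}{c|cccccc}
L&52&26&13&4&2&1\\\hline
\log_{10}\min_V\bigl(\prod_k\kappa_k(\ii)\bigr)^{1/m}&0.1&0.2&1.1&7.4&17.3&37.9
\end{array}
\]
With $L\le2$, every such $V$ thus has a condition number above $10^{17}$. With $L=13$, the cyclic choice loses about one digit per eigenvalue on average.

\paragraph{Gain over a generic input matrix}
Let $L,M\ge2$. Let $L+1$ consecutive eigenvalues be $\mu+\varepsilon t_k$ with fixed distinct $t_k$, and keep the others fixed, simple, and different from $\mu$. Fix a nonreal $\zeta$ and let $\varepsilon\to0$. Then $D\asymp\varepsilon$, so a fixed cyclic $C$ gives $\prod_k\kappa_k(\zeta)\asymp\varepsilon^{-4}$. For almost every fixed $C$, in contrast, the product is at least a positive multiple of $\varepsilon^{-2(L+1)}$.

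To see this, use Cramer's rule. The first entry of $\bs{f}_k(\zeta)$ is $\det K^{(k)}/\det K$, where $K^{(k)}$ is $K$ with row $k$ replaced by $(1,\zeta,\dots,\zeta^{M-1})\otimes\bs{e}_1^\TT$. The denominator is $O(\varepsilon)$ by Theorem~\ref{th:det}. The numerator is a polynomial in $\varepsilon$ and the entries of $C$. If the other $m-1$ rows of $C$ are assigned cyclically to $\bs{e}_2,\dots,\bs{e}_L,\bs{e}_1$, it is a product of Vandermonde determinants up to sign. This product has exact order $\varepsilon^0$ when $\lambda_k$ is in the cluster, and $\varepsilon^1$ otherwise. The corresponding coefficients are therefore nonzero for almost every $C$. Hence $\|\bs{f}_k(\zeta)\|\gtrsim\varepsilon^{-1}$ in the cluster and $\|\bs{f}_k(\zeta)\|\gtrsim1$ outside it, and the same holds at $\bar\zeta$.

\paragraph{Eigenvalues near the end points}
Let $L=M=2$ and $w_k=1$, with eigenvalues $-s,-\frac12,\frac12,s$, and take $\zeta_{1,2}=\pm1$ and $\delta_{1,2}=1$. As $s\to1$, formula \eqref{eq:cyc} shows that all $\varrho_k$ stay bounded away from zero for cyclic $V$. For $\bs{c}_1=\bs{c}_4=\bs{e}_1$ and $\bs{c}_2=\bs{c}_3=\bs{e}_2$, the same formula with the classes $\{1,4\}$ and $\{2,3\}$ gives $\varrho_1,\varrho_4=O(1-s)$ and $\varrho_2,\varrho_3=O(1)$. Thus $\eta^3$ in Theorem~\ref{th:sum} cannot be replaced by an absolute constant.

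\paragraph{Nonreal eigenvalues}
Let $L=M=2$, and take as nodes $0$ and the three cube roots of unity. Each partition into two pairs gives a product of Vandermonde determinants of modulus $\sqrt3$. Take the unit row $(1,0)$ of $C$ for the node $0$, and the unit row $(1,\sqrt2\,\bar\lambda)/\sqrt3$ for each other node $\lambda$. Then $|\det K|=\frac1{\sqrt3}\cdot\frac23\cdot3\sqrt3=2>\sqrt3$. Hence, for complex nodes, no assignment of the eigenvectors to single columns need be optimal.

\section{Conclusions}\label{sec:concl}
We determined the largest Hankel determinant that the block Sakurai--Sugiura method can produce for a Hermitian problem with $m=LM$ and prescribed weights. When the maximum is positive, it is attained exactly by the cyclic input matrices. For simple eigenvalues, these matrices also minimize the product of the condition numbers for each single source of error.

The results on sensitivity are of first order and concern the geometric mean over the eigenvalues. We did not minimize the largest condition number, nor did we estimate the additional overestimation caused by interval arithmetic. Both questions remain for future work.

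\appendix
\section{Block tridiagonal matrices and matrix polynomials}
Theorem~\ref{th:det} also solves two extremal problems with a prescribed real spectrum. As before, $m=LM$ and $D$ is given by \eqref{eq:D}.

\begin{corollary}
Let $T$ be a Hermitian block tridiagonal matrix with eigenvalues $\lambda_1\le\dots\le\lambda_m$ and $L\times L$ subdiagonal blocks $T_1,\dots,T_{M-1}$. Then
\[
\prod_{j=1}^{M-1}|\det T_j|^{M-j}\le M^{-m/2}D,
\]
and the bound is attained for every spectrum.
\end{corollary}
\begin{proof}
Write $T=U\Lambda U^\HH$ with $U$ unitary, and let $C$ consist of the first $L$ columns of $U^\HH$. Then $UK(C)$ is block triangular with diagonal blocks $I,T_1,T_2T_1,\dots$, so the left-hand side is $|\det K(C)|$; see \cite[Proposition~3.4]{RV}. Since $\sum_kw_k=L$, we have $\prod_kw_k\le M^{-m}$, and Theorem~\ref{th:det} gives the bound. If $D=0$, equality is automatic. If $D>0$, interleave the $L$ Jacobi matrices whose spectral measures are uniform on the residue classes. The resulting $C$ is cyclic with $w_k=1/M$.
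\end{proof}

\begin{corollary}
Let $Y(z)$ be a monic $L\times L$ matrix polynomial of degree $M$ with real simple eigenvalues $\lambda_1<\dots<\lambda_m$. Then
\[
\prod_{k=1}^m\Bigl\|\operatorname*{Res}_{z=\lambda_k}Y(z)^{-1}\Bigr\|\ge D^{-2},
\]
with equality for $Y=\diag(\omega_1,\dots,\omega_L)$.
\end{corollary}
\begin{proof}
The residues have rank one, so $Y(z)^{-1}=\sum_k\bs{d}_k\bs{c}_k^\HH/(z-\lambda_k)$ for some vectors $\bs{d}_k$ and $\bs{c}_k$. Put $J=[\bs{d}_1,\dots,\bs{d}_m]$. Expansion at infinity gives $J\Lambda^pC=\delta_{p,M-1}I$ for $0\le p<M$, so \eqref{eq:one} holds. Applying Theorem~\ref{th:det} to both factors yields $1\le D^2\prod_k\|\bs{d}_k\|\,\|\bs{c}_k\|$. For the diagonal polynomial, the residues have norms $|\omega_{\ell(k)}'(\lambda_k)|^{-1}$, whose product is $D^{-2}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGR} J.~A. Ball, I.~Gohberg, and L.~Rodman, \emph{Interpolation of Rational Matrix Functions}, Birkh\"auser, 1990.
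\bibitem{BGL} B.~Beckermann, G.~H. Golub, and G.~Labahn, On the numerical condition of a generalized Hankel eigenvalue problem, \emph{Numer. Math.} 106 (2007), 41--68.
\bibitem{Chen} T.~Chen, E.~N. Epperly, R.~A. Meyer, C.~Musco, and A.~Rao, Does block size matter in randomized block Krylov low-rank approximation?, preprint, 2025.
\bibitem{FP} M.~Farber and A.~Postnikov, Arrangements of equal minors in the positive Grassmannian, \emph{Adv. Math.} 300 (2016), 788--834; arXiv:1502.01434.
\bibitem{GLR} I.~Gohberg, P.~Lancaster, and L.~Rodman, \emph{Matrix Polynomials}, Academic Press, 1982.
\bibitem{HW} A.~J. Hoffman and H.~W. Wielandt, The variation of the spectrum of a normal matrix, \emph{Duke Math. J.} 20 (1953), 37--39.
\bibitem{ISN} T.~Ikegami, T.~Sakurai, and U.~Nagashima, A filter diagonalization for generalized eigenvalue problems based on the Sakurai--Sugiura projection method, \emph{J. Comput. Appl. Math.} 233 (2010), 1927--1936.
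\bibitem{IMT} A.~Imakura, K.~Morikuni, and A.~Takayasu, Verified partial eigenvalue computations using contour integrals for Hermitian generalized eigenproblems, arXiv:1904.06277, 2019.
\bibitem{IMT2} A.~Imakura, K.~Morikuni, and A.~Takayasu, Verified eigenvalue and eigenvector computations using complex moments and the Rayleigh--Ritz procedure for generalized Hermitian eigenvalue problems, arXiv:2110.01822, 2021.
\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KS} D.~Kressner and N.~Shao, Sharp bounds for cluster robustness of randomized small-block Lanczos methods, arXiv:2612.20030, 2026.
\bibitem{PS} A.~Pressley and G.~Segal, \emph{Loop Groups}, Oxford University Press, 1986.
\bibitem{RV} B.~Rider and B.~Valk\'o, Solvable families of random block tridiagonal matrices, \emph{SIGMA} 22 (2026), 049; arXiv:2412.04579.
\bibitem{Sk} M.~Skandera, Inequalities in products of minors of totally nonnegative matrices, \emph{J. Algebraic Combin.} 20 (2004), 195--211.
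\end{thebibliography}

\end{document}
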